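# High Probability Non-Convex Learning with Clipping at the Cost of Estimating One Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipped gradient methods find stationary points of smooth non-convex functions when the gradients have only $\alpha$ moments, $\alpha\in(1,2]$. Their generalization guarantees either grow with the number $d$ of parameters or are in general polynomially slower than $n^{-(1-1/\alpha)}$, the rate for estimating one gradient from $n$ examples. We attain this rate, up to logarithms, for models of any size. We assume that the learner can sample from a reference distribution with respect to which the data density is at most $e^D$. Clipped SGD, its momentum variant and AdaGrad, run on suitably reweighted reference samples, then reach population gradient norm $\tilde O((\sqrt D/n)^{1-1/\alpha})$ with high probability. The bound does not depend on $d$, the smoothness constant or the initial gap. For classification with unlabeled data the method runs in polynomial time, and the minimax number of labels needed for an $\epsilon$-stationary point is $\tilde\Theta(\epsilon^{-\alpha/(\alpha-1)})$. With no extra data, the bound holds whenever each example is a string of $D$ bits.

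## 1 Introduction

Gradients in modern learning problems are often heavy-tailed, and clipping is the usual remedy. Its optimization theory is well developed. With $\alpha$ bounded moments, clipped methods reach gradient norm of order $T^{-(\alpha-1)/(3\alpha-2)}$ after $T$ stochastic gradient evaluations, and this is optimal (Zhang et al., 2020; Cutkosky and Mehta, 2021).

A learner, however, is often limited by its $n$ examples rather than by gradient evaluations. Li and Liu (2023) therefore asked how small the *population* gradient becomes when a clipped method reuses a fixed sample. They obtained gradient norm of order $(d/n)^{1/4}$ for SGD and for SGD with momentum (SGDM), and a slower rate for AdaGrad. Such bounds say nothing once the model has more parameters than examples. Using each example once removes $d$, but gives only the optimization rate above, which is $n^{-1/4}$ for $\alpha=2$.

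No learner can beat $n^{-(1-1/\alpha)}$, the error in estimating the gradient at one fixed point. For convex problems with finite variance this rate is attainable up to logarithms (Foster et al., 2019). For non-convex problems, the number of descent steps and the cost of one gradient estimate multiply in the oracle complexity (Arjevani et al., 2023). Must they also multiply in the number of training examples?

We show that they need not, provided the learner has crude information about where the data lie. We maintain weights on a reference distribution and run the optimizer on weighted reference samples. The training examples serve only to audit and correct the weights. This gives two main consequences.

- With finitely many classes and access to unlabeled data, $\tilde\Theta(\epsilon^{-\alpha/(\alpha-1)})$ labels are necessary and sufficient, for models of any size. For $\alpha=2$ this is $\tilde\Theta(\epsilon^{-2})$, against $\epsilon^{-4}$ for one-pass SGD.
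- In ordinary supervised learning on $D$-bit examples, $\tilde O(\sqrt D\,\epsilon^{-\alpha/(\alpha-1)})$ examples suffice, again for models of any size. Here the running time is exponential in $D$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, which Table 1 summarizes. Section 5 concludes, Section 6 collects auxiliary lemmas, and the Appendix contains the proofs.

## 2 Related Work

**Generalization of Non-Convex Methods.** Uniform convergence of gradients gives bounds that depend on $d$ (Mei et al., 2018; Li and Liu, 2023). Lowy et al. (2024) improve this dependence with a global warm start. Chen et al. (2026) obtain dimension-free bounds under heavy tails through algorithmic stability. When the sample losses are smooth, variance reduction improves the one-pass rate (Liu et al., 2023; Fradin et al., 2026; Jiang, 2026), to $n^{-1/3}$ for $\alpha=2$.

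**Adaptive Data Analysis.** A gradient method asks adaptively chosen statistical queries (Dwork et al., 2015; Feldman et al., 2017). The closest predecessor of our method is private multiplicative weights (Hardt and Rothblum, 2010). For bounded queries on $D$-bit data it gives error $\tilde O(D^{1/6}n^{-1/3})$ (Bassily et al., 2016). This is tight for mechanisms that must also be accurate on the sample (Lyu and Talwar, 2024), and ours is not required to be. Huh (2026) studies data distributions that are dense in a known prior. Gribelyuk et al. (2026) study the optimal dependence on accuracy for bounded scalar queries, and we claim no novelty for that case.

Several of our tools are borrowed:

- the multiplicative update of Cesa-Bianchi et al. (2007);
- the least-mean-squares inequality of Hassibi et al. (1996);
- per-example budgets (Feldman and Zrnic, 2021);
- the information and posterior views of overfitting (Russo and Zou, 2016; Jung et al., 2020).

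**Unlabeled Data.** Correcting a label model against a sequence of tests is the idea behind multiaccuracy (Hébert-Johnson et al., 2018). Prediction-powered inference uses a few labels to correct imputed ones (Angelopoulos et al., 2023). For risk *minimization*, Ben-David et al. (2008) show that unlabeled data gives essentially no worst-case gain for basic hypothesis classes.

## 3 Preliminaries

### 3.1 Notations

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $P$ on a standard Borel space $\mathcal Z$. The loss $f(w;z)$ is differentiable in $w\in\mathbb R^d$. The population risk is $F(w)=\mathbb E_{z\sim P}f(w;z)$, with $\nabla F(w)=\mathbb E\nabla f(w;z)$.

We write $Ph$ or $P[h]$ for $\int h\,dP$. The map $\mathrm{clip}_B$ is the Euclidean projection onto the centered ball of radius $B$. The letter $C$ denotes universal constants, and $\tilde O$ and $\tilde\Theta$ hide logarithmic factors that never involve $d$. All methods start at $w_1=0$.

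### 3.2 Assumptions

**Assumption 1.** $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Remark 2.** Only the population risk needs to be smooth. The constants $L$ and $\Delta$ will affect the number of iterations, but not the number of training examples.

**Assumption 3.** For some $\alpha\in(1,2]$ and $G>0$, we have $\mathbb E_{z\sim P}\|\nabla f(w;z)\|^\alpha\le G^\alpha$ for all $w$.

**Remark 4.** This is the population form of the moment condition of Li and Liu (2023). It allows infinite variance and implies $\|\nabla F\|\le G$.

**Assumption 5.** The learner can sample from a distribution $Q$ on $\mathcal Z$ such that $p:=dP/dQ\le e^D$, for a known $D\ge1$.

**Remark 6.** Nothing is assumed about the loss or its moments under $Q$. The assumption holds in each of the following cases.

- **Unlabeled data.** Let $z=(x,y)$ with $k$ possible labels. Pair an unlabeled input $x$ with a uniformly random label. Then $p\le k$, whatever the relation between $x$ and $y$.
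- **Finite precision.** Let $\mathcal Z=\{0,1\}^D$ and let $Q$ be uniform. The assumption then holds for every $P$, with no extra data.
- **A broad corpus.** Let $P$ be an unknown subpopulation of $Q$ of mass at least $e^{-D}$.

## 4 Main Results

Section 4.1 constructs a gradient oracle that can be reused indefinitely. Sections 4.2 and 4.3 apply it to SGD, SGDM and AdaGrad, and Section 4.4 gives the lower bound.

We assume $n\ge\sqrt D$, since otherwise the bounds are trivial. Set
$$\kappa=\frac{\sqrt D}{n},\qquad B=G\kappa^{-1/\alpha},\qquad \varepsilon=B\kappa=G\Big(\frac{\sqrt D}{n}\Big)^{1-1/\alpha},\qquad \Lambda=\lceil\log_2(4n)\rceil .$$

### 4.1 Calibrated Gradients with Clipping

Let $K$ be the least power of two that is at least $(D+\Lambda)/\kappa$. Define
$$J=\lceil\log_2(1/\kappa)\rceil,\qquad K_j=2^{-j}K,\qquad A=2K\kappa,\qquad b=\lceil e^D/\kappa\rceil,$$
$$m=\Big\lfloor\frac{n}{(J+1)(\log_2K+1)}\Big\rfloor,\qquad \tau=\frac{9\Lambda\sqrt{A+1}}{m}.$$
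We cut $S$ into disjoint folds of size $m$. If $m=0$, the oracle simply returns zero. The training examples are accessed only through Algorithm 1.

> **Algorithm 1: Reusable mean estimator** (for $K'\le K$ queries, $K'$ a power of two)
>
> Each level $i=0,\dots,\log_2K'$ owns a fold $S^i$ and a function $\nu^i:\mathcal Z\to[0,2]$, initially $1$. Outside queries go to level $0$. When level $i$ receives a query $q:\mathcal Z\to[-1,1]$:
>
> 1. Compute $O=\frac1m\sum_{z\in S^i}\nu^i(z)q(z)+\tau\xi$ with a fresh $\xi\sim N(0,1)$. Answer $a=\mathrm{clip}_2(O)$.
> 2. After every second query, pick one of the last two pairs $(q,a)$ uniformly. Send this $q$ to level $i+1$ and receive its answer $a'$. Replace $\nu^i$ by the pointwise projection of $\nu^i-(a-a')q/(4\kappa)$ onto $[0,2]$.

In Algorithm 2, each occurrence of $\hat Q[h]$ is the average of $h$ over $b$ fresh draws from $Q$.

> **Algorithm 2: Calibrated gradient oracle** (for $T=NK$ rounds, $N$ a positive integer)
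>
> Every $z\in\mathcal Z$ has a tier, a weight $\omega(z)$ and a load $c(z)$, initially $0$, $\kappa$ and $0$. Each tier $j=0,\dots,J$ has its own copy of Algorithm 1, with $K'=K_j$ and its own folds. In round $t$:
>
> 1. Receive $w_t$. Put $g_t(z)=\mathrm{clip}_B(\nabla f(w_t;z))/B$, and let $Z_{j,t}$ be the set of points now in tier $j$.
> 2. Return $v_t=B\,\hat Q[\omega g_t]$.
> 3. For each $j\le J$ such that $2^jN$ divides $t$, audit tier $j$:
>    - Draw $s$ uniformly from the last $2^jN$ rounds, and draw $u\sim N(0,I_d)$.
>    - Put $g=g_s\mathbf 1_{Z_{j,s}}$ and $q(z)=\mathrm{clip}_{\|g(z)\|}\big(\langle u,g(z)\rangle/\sqrt{2\Lambda}\big)$.
>    - Send $q$ to copy $j$ of Algorithm 1 and receive $a$. Put $\hat a=\hat Q[\omega q]$ and $\sigma=\mathrm{sign}(\hat a-a)$.
>    - On $Z_{j,s}$, put $x=(\sigma q+\|g\|^2+\kappa)/6$, then set $\omega\leftarrow\min\{e^D,(1-x)\omega\}$ and $c\leftarrow c+q^2$.
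>    - Move every point of tier $j$ with $c\ge A$ to tier $j+1$. Reset its load to $0$ and its weight to $\kappa$, or its weight to $0$ if $j=J$.

Tiers, weights and loads are stored implicitly. Their values at any $z$ are found by replaying the audits, of which there are fewer than $2K$. Algorithm 2 therefore uses at most $3Tb$ draws from $Q$ and $O(K(Tb+n))$ gradient evaluations.

**Theorem 7.** *Suppose Assumptions 3 and 5 hold, and let $T$ be any multiple of $K$. Let each $w_t$ be an arbitrary function of $v_1,\dots,v_{t-1}$ and of independent randomness. Then Algorithm 2 satisfies*
$$\mathbb E\,\frac1T\sum_{t=1}^T\|v_t-\nabla F(w_t)\|\le C\Lambda^6\,G\Big(\frac{\sqrt D}{n}\Big)^{1-1/\alpha}.$$

**Remark 8.** The bound contains neither $d$ nor $T$, so no early stopping is needed. The proof has three parts.

First, a random scalar probe detects a vector error in any dimension. Each detected error reduces a relative entropy between $p$ and $\omega$, so about $D/\kappa$ audits suffice however long the optimizer runs.

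Second, there are more audits than examples, so examples must be reused and the folds become biased. Each level of Algorithm 1 learns to cancel its own bias from a level that is asked half as often. The mean squared error grows only additively from one level to the next.

Third, this cancellation requires that no single example be exposed too much. Under heavy tails a rare example may have a large gradient in every audit, and charging for that worst case would lose a polynomial factor. The tiers avoid the loss. The points that reach tier $j$ have probability at most $2^{-j}$. They therefore carry only a $2^{-j}$ share of the entropy bound and need only a $2^{-j}$ share of the audits.

### 4.2 SGD and SGDM with Clipping

> **Algorithm 3: Calibrated SGDM with clipping** (momentum $\gamma\in[0,1)$; $\gamma=0$ is SGD)
>
> Set $\mathbf m_0=0$ and $\eta=(1-\gamma)/L$. For $t=1,\dots,T$, obtain $v_t$ from Algorithm 2 and set
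> $$\mathbf m_t=\gamma\mathbf m_{t-1}+(1-\gamma)v_t,\qquad w_{t+1}=w_t-\eta\,\mathrm{clip}_\varepsilon(\mathbf m_t).$$

For high confidence we run the method on $O(\log(2/\delta))$ disjoint parts of $S$ and select one iterate using held-out examples, as specified in Lemma 20. We call the result $\hat w$ the *selected output*.

**Theorem 9.** *Suppose Assumptions 1, 3 and 5 hold. Let $T$ be a multiple of $K$ with $(1-\gamma)T\ge L\Delta/\varepsilon^2+G/\varepsilon$. Then Algorithm 3 satisfies*
$$\mathbb E\,\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|\le C\Lambda^6\varepsilon. \tag{1}$$
*For every $\delta\in(0,1)$, the selected output satisfies, with probability at least $1-\delta$,*
$$\|\nabla F(\hat w)\|\le C\Lambda^6\,G\Big(\frac{\sqrt D\,\log(2/\delta)}{n}\Big)^{1-1/\alpha}. \tag{2}$$

Solving (2) for $n$, and using Remark 6 and the costs of Algorithm 2, gives the following.

**Corollary 10.** *Suppose Assumptions 1 and 3 hold. Let $\epsilon\le G$ and $n_\epsilon=(G/\epsilon)^{\alpha/(\alpha-1)}$. A point with $\|\nabla F(\hat w)\|\le\epsilon$ can be found with probability $1-\delta$ in each of the following ways.*

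1. *For classification with $k$ classes, from $\tilde O(n_\epsilon)$ labeled examples and $\tilde O\big(kn_\epsilon(L\Delta/\epsilon^2+n_\epsilon)\big)$ unlabeled examples, in polynomial time.*
2. *For $D$-bit examples, from $\tilde O(\sqrt D\,n_\epsilon)$ examples and no other data.*

**Remark 11.** Take $\alpha=2$. In part 1, the number of unlabeled examples is of the order $\epsilon^{-4}$ that one-pass SGD consumes, but only $\tilde O(\epsilon^{-2})$ labels are needed. The labeled examples are i.i.d. and are not chosen by the learner.

In part 2, the squared gradient norm is $\tilde O(\sqrt D/n)$. The corresponding bound of Li and Liu (2023) is $\sqrt{d/n}$, and uniform convergence under light tails gives $d/n$.

Neither part conflicts with the oracle lower bounds, which count gradient evaluations.

**Remark 12.** Because (2) is free of $L$, it has two further consequences.

If $F$ satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, the excess risk of $\hat w$ is $\tilde O(\varepsilon^2/\mu)$, with no dependence on the condition number.

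Suppose instead that $f(\cdot;z)$ is non-smooth and $G(z)$-Lipschitz, with $\mathbb E\,G(z)^\alpha\le G^\alpha$. Average it over a ball of radius $r$. The averaged risk is $O(G\sqrt d/r)$-smooth, and its gradient lies in the Goldstein $r$-subdifferential of $F$ (Lin et al., 2022). So (2) also holds for Goldstein stationarity, with no dependence on $r$ or $d$.

### 4.3 AdaGrad with Clipping

> **Algorithm 4: Calibrated AdaGrad with clipping**
>
> Set $\rho_0=\varepsilon$. For $t=1,\dots,T$, obtain $v_t$ from Algorithm 2 and set
> $$\bar v_t=\mathrm{clip}_\varepsilon(v_t),\qquad \rho_t^2=\rho_{t-1}^2+\|\bar v_t\|^2,\qquad w_{t+1}=w_t-\bar v_t/\rho_t .$$

**Theorem 13.** *Suppose Assumptions 1, 3 and 5 hold and $0\le F\le M$. Let $T\ge(M+L)^2/\varepsilon^2$ be a multiple of $K$. Then Algorithm 4 satisfies (1), and its selected output satisfies (2) with probability at least $1-\delta$.*

**Remark 14.** Li and Liu (2023), who also assume a bounded risk for AdaGrad, ask whether it can generalize as well as SGD. With calibrated gradients it does. We do not address their original single-sample implementation.

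### 4.4 Lower Bound

**Theorem 15.** *Let $0<\epsilon\le\min\{G/4,\sqrt{2L\Delta}\}$ and $n\le\frac14\big(\frac{G}{4\epsilon}\big)^{\alpha/(\alpha-1)}$. For every learner there is a problem satisfying Assumptions 1 and 3, with a one-bit input and a binary label, on which $\|\nabla F(\hat w)\|\ge\epsilon$ with probability at least $3/8$. This holds even if the learner knows the input distribution.*

**Remark 16.** The proof is the standard two-point argument for mean estimation. With Corollary 10, it determines the minimax label complexity up to logarithms in every dimension. It also shows that the exponent of $n$ is optimal for finite-precision data.

A factor $\sqrt D$ is known to be necessary for answering arbitrary adaptive queries (Steinke and Ullman, 2015). We do not prove that it is necessary for stationarity.

### 4.5 Summary of Results

**Table 1.** Bounds on the population gradient norm, omitting logarithms and problem constants. "Smooth" means that the sample losses must be smooth, at least in mean square.

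| Reference | Method | Conditions | Bound |
|---|---|---|---|
| Li and Liu (2023) | SGD, SGDM | smooth | $(d/n)^{1/4}$ |
| Li and Liu (2023) | AdaGrad | smooth, bounded risk | $(d/n)^{\frac{\alpha-1}{5\alpha-4}}$ |
| Mei et al. (2018) | uniform convergence | light tails, bounded domain | $(d/n)^{1/2}$ |
| Cutkosky and Mehta (2021) | one pass | none | $n^{-\frac{\alpha-1}{3\alpha-2}}$ |
| Fradin et al. (2026), Jiang (2026) | variance reduction | smooth | $n^{-\min\{\frac{\alpha-1}{\alpha},\frac{2\alpha-2}{5\alpha-4}\}}$ |
| via Bassily et al. (2016) | multiplicative weights | bounded gradients, $D$ bits | $D^{1/6}n^{-1/3}$ |
| Theorems 9, 13 | calibrated methods | $D$ bits | $(\sqrt D/n)^{\frac{\alpha-1}{\alpha}}$ |
| Theorems 9, 13 | calibrated methods | unlabeled data | $n^{-\frac{\alpha-1}{\alpha}}$ |
| Theorem 15 | any (lower bound) | either setting | $n^{-\frac{\alpha-1}{\alpha}}$ |

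## 5 Conclusions

Given unlabeled data, finding a stationary point of a non-convex classification risk takes about as many labels as estimating one gradient. This holds for every model size and every tail index $\alpha\in(1,2]$. Without unlabeled data, the same holds up to the square root of the length of one example.

The results have three limits. They require Assumption 5, so they do not determine the minimax rate in $d$ and $n$ for unrestricted data. The running time is polynomial only when $e^D$ is. Finally, the logarithmic factors have not been optimized.

## 6 Auxiliary Lemmas

**Lemma 17.** *(a) If $\mathbb E\|X\|^\alpha\le G^\alpha$, then for every $B>0$,*
$$\mathbb E\|\mathrm{clip}_BX\|^2\le G^\alpha B^{2-\alpha},\qquad \mathbb E\|X-\mathrm{clip}_BX\|\le G^\alpha B^{1-\alpha}.$$
*(b) For all vectors $g$ and $v$, $\ \langle g,\mathrm{clip}_\varepsilon v\rangle\ge\varepsilon\,(\|g\|-2\|v-g\|-\varepsilon/4)$.*

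Part (a) holds pointwise with $\|X\|$ in place of $G$. Part (b) follows from $\langle v,\mathrm{clip}_\varepsilon v\rangle\ge\varepsilon\|v\|-\varepsilon^2/4$ and the triangle inequality.

The next facts are standard (Polyanskiy and Wu, 2025). Here $I$ is mutual information in nats.

**Lemma 18.** *(a) Let $O_t=X_t+\tau\xi_t$ for $t\le k$, where $X_t\in[-2,2]$ is a function of $S$ and $O_1,\dots,O_{t-1}$, and the $\xi_t$ are fresh standard Gaussians. Then $I(S;O_1,\dots,O_k)\le\frac k2\log(1+4/\tau^2)$.*

*(b) If $z_1,\dots,z_m$ are independent, then $\sum_iI(z_i;O)\le I(z_1,\dots,z_m;O)$.*

*(c) If $\ell$ is a probability density with respect to $P$, then $P[(\sqrt\ell-1)^2]\le P[\ell\log\ell]$.*

*(d) For $\lambda\ge1$, the map $(\pi,\pi')\mapsto\int\pi^\lambda\pi'^{\,1-\lambda}$ is jointly convex on positive densities.*

The last two lemmas are proved in the Appendix.

**Lemma 19.** *Let Algorithm 1 receive queries $q_1,\dots,q_{K'}$ with values in $[-1,1]$, each determined by the earlier answers and an independent seed. Suppose that, for every seed and every sequence of answers,*
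$$Pq_t^2\le\kappa\ \text{ for all }t,\qquad \sum_tq_t(z)^2\le A+1\ \text{ for all }z .$$
*Then its answers satisfy $\mathbb E\frac1{K'}\sum_t(a_t-Pq_t)^2\le C\Lambda^8\kappa^2$.*

**Lemma 20.** *Suppose Assumption 3 holds and a method satisfies (1) for every sample size. Put $r=\lceil\log_2(2/\delta)\rceil$, $r'=\lceil8\log(2r/\delta)\rceil$, $n_0=\lfloor n/(2r)\rfloor$ and $n_1=\lfloor n/(2r')\rfloor$.*

*Run the method on $r$ disjoint samples of size $n_0$, with its parameters set for that size, and take a uniformly random iterate from each run. At each of these candidates, average the gradients clipped at $Gn_1^{1/\alpha}$ over each of $r'$ further disjoint batches of size $n_1$. Let $\hat w$ be the candidate for which the median of the norms of these averages is smallest. Then (2) holds with probability at least $1-\delta$.*

## A Proofs

Since $1\le D\le n^2$, the parameters satisfy
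$$1/n\le\kappa\le1,\qquad 2^J\le K,\qquad \log_2K\le C\Lambda,\qquad A+1\le C\Lambda D .$$
If $m=0$, then $n\le C\Lambda^2$, so $G\le C\Lambda\varepsilon$ and the zero oracle satisfies Theorem 7. In Sections A.1 and A.2 we therefore assume $m\ge1$. Then
$$1/m\le C\Lambda^2/n,\qquad 1/n\le\tau\le C\Lambda^{7/2}\kappa. \tag{3}$$

### A.1 Proof of Lemma 19

Level $i$ receives $k_i=2^{-i}K'$ queries. They form a subsequence of the outside queries, so they satisfy the hypotheses of the lemma. Let $M_i$ be the expected average of $(a-Pq)^2$ over the queries of level $i$.

The last level receives one query, which is independent of its fold. Its mean squared error is therefore at most $\kappa/m+\tau^2$. We now fix any other level $i$ and compare $M_i$ with $M_{i+1}$.

**Step 1: the posterior of the fold.** Let $Y$ consist of the seed, all the forwarding choices, and the folds and noises of all other levels. It is independent of $S^i$ and of the noise at level $i$. Let $\mathbf O$ be the sequence of unclipped values computed at level $i$.

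Each query received at level $i$, and the function $\nu^i$ used to answer it, is determined by $Y$ and the earlier entries of $\mathbf O$. All answers at all levels are determined by $(Y,\mathbf O)$.

Given $Y$, let $\pi$ be the density of $\mathbf O$. Let $\pi_z$ be its density given also that the first example of $S^i$ equals $z$. Put $\ell(z)=\pi_z(\mathbf O)/\pi(\mathbf O)$. By Bayes' rule and symmetry, every example of $S^i$ has conditional law $\ell P$ given $(Y,\mathbf O)$. Define
$$H=P[(\sqrt\ell-1)^2],\qquad \beta=P[(1-2\ell)_++(\ell-2)_+].$$
The expectation of $P[\ell\log\ell]$ is the mutual information between one example and $\mathbf O$, given $Y$. Lemma 18(a)–(c) and $\tau\ge1/n$ give
$$\mathbb EH\le k_i\Lambda/m. \tag{4}$$

**Step 2: the posterior density is rarely far from one.** Fix $Y$ and two folds that differ in one example, $z$ against $z'$. Let $\phi$ and $\phi'$ be the corresponding densities of $\mathbf O$. Along any fixed value of $\mathbf O$, the two Gaussian means at step $t$ differ by an amount $\delta_t$ with $|\delta_t|\le2(|q_t(z)|+|q_t(z')|)/m$. Hence $\sum_t\delta_t^2\le16(A+1)/m^2$.

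Take $\lambda=3\Lambda$. Completing the square at each step shows that $\phi^\lambda\phi'^{\,1-\lambda}$ equals a probability density multiplied by
$$\exp\Big(\frac{\lambda(\lambda-1)}{2\tau^2}\sum_t\delta_t^2\Big)\le e .$$
Now average over the other examples, and over one of $z$ and $z'$. Lemma 18(d) gives $\mathbb E\,\ell(z)^\lambda\le e$ and $\mathbb E\,\ell(z)^{1-\lambda}\le e$ for every $z$. Since $(\ell-2)_+\le2^{1-\lambda}\ell^\lambda$ and $(1-2\ell)_+\le(2\ell)^{1-\lambda}$,
$$\mathbb E\beta\le4e\,2^{-3\Lambda}\le n^{-3}\le\kappa^3. \tag{5}$$

**Step 3: the weights cancel the bias.** Put $\nu^*=\min\{2,1/\ell\}$ and $\Psi(\nu)=P[\ell(\nu-\nu^*)^2]$. Checking the cases $\ell\ge1/2$ and $\ell<1/2$ gives
$$\ell(1-\nu^*)^2\le(1+\sqrt2)^2(\sqrt\ell-1)^2 .$$
So initially $\Psi\le6H$.

Consider a forwarded query $q$. It was answered with the current weight function $\nu$, because weights change only after a pair of queries is complete. Let $E=a-Pq$ and $E'=a'-Pq$ be the errors at levels $i$ and $i+1$. Put $r=a-a'=E-E'$, so that $|r|\le4$.

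Let $X=\frac1m\sum_{z\in S^i}\nu(z)q(z)$. By Step 1, $\mathbb E[X\mid Y,\mathbf O]=P[\ell\nu q]$. Since $\ell\nu^*=1-(1-2\ell)_+$, we can write
$$P[\ell(\nu-\nu^*)q]=E-\theta,\qquad \theta=\mathbb E[a-X\mid Y,\mathbf O]-P[(1-2\ell)_+q].$$
As $X\in[-2,2]$, we have $|a-X|\le\tau|\xi|$. The last term of $\theta$ is at most $\min\{1,\beta\}$ in absolute value. Therefore $\mathbb E\theta^2\le2\tau^2+2\mathbb E\beta$. Also $P[\ell q^2]\le2\kappa+\beta$.

Let $\nu^+$ be the updated weight function. Projection onto $[0,2]$ does not increase the pointwise distance to $\nu^*$, so
$$\begin{aligned}
4\kappa\big(\Psi(\nu^+)-\Psi(\nu)\big)&\le-2r(E-\theta)+\frac{r^2}{4\kappa}(2\kappa+\beta)\\
&\le-2rE+r^2+2\theta^2+4\beta/\kappa\\
&=E'^2-E^2+2\theta^2+4\beta/\kappa .
\end{aligned}$$
The second line uses $2r\theta\le r^2/2+2\theta^2$.

**Step 4: summation.** Sum this inequality over the $k_{i+1}$ forwarded queries and take expectations. Each forwarded query is chosen uniformly from its pair after both have been answered. Hence the expected average of $E^2$ is $M_i$, while that of $E'^2$ is $M_{i+1}$. Using $\Psi\ge0$, (4) and (5),
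$$M_i\le M_{i+1}+48\kappa\Lambda/m+4\tau^2+8\kappa^2 .$$
There are at most $C\Lambda$ levels, so (3) gives $M_0\le C\Lambda^8\kappa^2$. ∎

### A.2 Proof of Theorem 7

By Lemma 17(a), for every choice of $w_t$,
$$\|g_t\|\le1,\qquad P\|g_t\|^2\le\kappa,\qquad \|B\,Pg_t-\nabla F(w_t)\|\le B\kappa=\varepsilon. \tag{6}$$

**Step 1: the tiers.** Tier $j$ is audited exactly $K_j$ times. Each probe satisfies $|q|\le\|g\|$, so $Pq^2\le\kappa$. A probe for tier $j$ vanishes outside that tier, and a point leaves the tier permanently once its load reaches $A$. So the probes for tier $j$ satisfy $\sum q(z)^2\le A+1$ for every $z$.

Lemma 19 therefore applies to copy $j$ of Algorithm 1, with all other data and randomness as the seed. It gives
$$\frac1{K_j}\sum_{\text{audits of tier }j}\mathbb E|a-Pq|\le C\Lambda^4\kappa. \tag{7}$$

Let $U_j$ be the set of points that ever enter tier $j$. Every point of $U_{j+1}$ has collected load at least $A$ in tier $j$, so $A\,P(U_{j+1})\le K_j\kappa$. Thus, for every outcome,
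$$P(U_j)\le2^{-j}\qquad(0\le j\le J+1). \tag{8}$$

**Step 2: a potential for each tier.** Fix $j\le J$, and define
$$\Phi=\int_{\text{tier }j}\psi(p,\omega)\,dQ,\qquad \psi(p,\omega)=p\log\frac p\omega-p+\omega\ge0 .$$
A point enters the tier with $\psi(p,\kappa)\le p(D+\Lambda)+\kappa$. For $j=0$ we count the initial contents as entries. By (8), all entries together add at most
$$2^{-j}(D+\Lambda)+\kappa\le2\kappa K_j$$
to $\Phi$. Departures can only decrease $\Phi$.

Let $\hat P_t$ be the measure $\omega Q$ restricted to $Z_{j,t}$, with the weights used in line 2 of round $t$. Define
$$e_{j,t}=\hat P_tg_t-P[g_t\mathbf 1_{Z_{j,t}}],\qquad W_{j,t}=\hat P_t\big[\|g_t\|^2+\kappa\big].$$

Consider an audit of tier $j$ that draws round $s$. No audit of this tier has occurred since round $s$ was answered. So the points of $Z_{j,s}$ are still in tier $j$ and have the same weights. Put $\chi=\hat P_sq-Pq$.

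Since $|x|\le1/2$, we have $-\log(1-x)\le x+x^2$. Multiplying $\omega$ by $1-x$ therefore changes $\psi$ by at most $(p-\omega)x+px^2$. Capping at $e^D\ge p$ does not increase $\psi$. By (6), $P[x^2\mathbf 1_{Z_{j,s}}]\le\kappa/4$. Hence the change $\delta\Phi$ caused by the weight update satisfies
$$6\,\delta\Phi\le-\sigma\chi-W_{j,s}+4\kappa .$$
Summing over the audits and using $\Phi\ge0$,
$$\sum_{\text{audits}}(\sigma\chi+W_{j,s})\le16\kappa K_j. \tag{9}$$

By the definition of $\sigma$,
$$\sigma\chi\ge|\chi|-2|\hat a-\hat P_sq|-2|a-Pq| .$$
Since $\omega\le e^D$ and $b\ge e^D/\kappa$, the conditional variance of $\hat a$ is at most $\kappa W_{j,s}$. Its conditional mean absolute error is thus at most $\sqrt{\kappa W_{j,s}}\le W_{j,s}/4+\kappa$. Combining this with (7) and (9),
$$\frac1{K_j}\sum_{\text{audits}}\mathbb E\big[\,|\chi|+W_{j,s}/2\,\big]\le C\Lambda^4\kappa. \tag{10}$$

**Step 3: from probes to vectors.** Put $R=\sqrt{2\Lambda}$. For each $z$, with $\xi$ a standard Gaussian,
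$$\mathbb E_u|Rq(z)-\langle u,g(z)\rangle|=\|g(z)\|\,\mathbb E(|\xi|-R)_+\le e^{-R^2/2}\le\kappa .$$
Integrating against $\hat P_s$ and $P$ gives
$$\sqrt{2/\pi}\,\|e_{j,s}\|=\mathbb E_u|\langle u,e_{j,s}\rangle|\le R\,\mathbb E_u|\chi|+W_{j,s}+\kappa .$$
The round $s$ is drawn uniformly from its block after the block has ended, and the blocks partition the $T$ rounds into equal parts. So expected averages over audits equal expected averages over rounds. By (10),
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|e_{j,t}\|+W_{j,t}\big]\le C\Lambda^{9/2}\kappa. \tag{11}$$

**Step 4: adding the tiers.** The conditional mean squared error of $\hat Q[\omega g_t]$ is at most $\kappa\sum_{j\le J}W_{j,t}$. Tier $J+1$ has weight zero, and by (8) it has probability at most $\kappa$. Therefore
$$\mathbb E\|v_t/B-Pg_t\|\le2\kappa+\sum_{j=0}^J\mathbb E\big[\|e_{j,t}\|+W_{j,t}\big].$$
Average over $t$, apply (11) to each of the $J+1\le C\Lambda$ tiers, and multiply by $B$. Adding the bias from (6) completes the proof. ∎

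### A.3 Proof of Theorem 9

Let $\zeta_t=\|v_t-\nabla F(w_t)\|$ and $\bar\zeta=\frac1T\sum_t\zeta_t$. Put $w_0=w_1$ and $h_t=\|\mathbf m_t-\nabla F(w_t)\|$, so that $h_0\le G$. Each step has length at most $\eta\varepsilon$, so
$$h_t\le\gamma(h_{t-1}+L\eta\varepsilon)+(1-\gamma)\zeta_t .$$
Summing, and using $L\eta=1-\gamma$ and the choice of $T$,
$$\frac1T\sum_{t=1}^Th_t\le\frac{G}{(1-\gamma)T}+\varepsilon+\bar\zeta\le2\varepsilon+\bar\zeta .$$

Smoothness and Lemma 17(b) give
$$F(w_{t+1})\le F(w_t)-\eta\varepsilon\big(\|\nabla F(w_t)\|-2h_t-\varepsilon/4\big)+L\eta^2\varepsilon^2/2 .$$
Telescoping,
$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|\le\frac{\Delta}{\eta\varepsilon T}+\frac{3\varepsilon}4+4\varepsilon+2\bar\zeta\le6\varepsilon+2\bar\zeta .$$
Theorem 7 now gives (1), and Lemma 20 gives (2). ∎

### A.4 Proof of Theorem 13

By smoothness,
$$\langle\nabla F(w_t),\bar v_t\rangle\le\rho_t\big(F(w_t)-F(w_{t+1})\big)+\frac{L\|\bar v_t\|^2}{2\rho_t}.$$
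Since $\rho_t$ is nondecreasing and $0\le F\le M$, the first terms on the right sum to at most $M\rho_T$. Since $\|\bar v_t\|^2/\rho_t\le2(\rho_t-\rho_{t-1})$, the second terms sum to at most $L\rho_T$. Also $\rho_T\le2\varepsilon\sqrt T$. With $\bar\zeta$ as in Section A.3, Lemma 17(b) gives
$$\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|\le\frac{2(M+L)}{\sqrt T}+\frac\varepsilon4+2\bar\zeta\le3\varepsilon+2\bar\zeta .$$
Theorem 7 and Lemma 20 complete the proof. ∎

### A.5 Proof of Theorem 15

Let $\theta=(4\epsilon/G)^{\alpha/(\alpha-1)}\le1$. The input $x\in\{0,1\}$ equals $1$ with probability $\theta$. Define two distributions $P_\pm$ by setting $y=1$ when $x=0$, and $y=\pm1$ when $x=1$. For $w\in\mathbb R$ let
$$f(w;x,y)=\varphi(w)+(\epsilon/\theta)\,xyw,\qquad \varphi'(w)=\mathrm{clip}_{2\epsilon}(Lw).$$
In higher dimension, let the loss depend on the first coordinate only.

The risks satisfy $F_\pm'=\varphi'\pm\epsilon$. They are $L$-smooth, with initial gap $\epsilon^2/(2L)\le\Delta$. The $L_\alpha$ norm of $f'$ is at most $2\epsilon+\epsilon\theta^{1/\alpha-1}\le G/2+G/4$, so Assumption 3 holds.

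With probability at least $1-n\theta\ge3/4$, every labeled example has $x=0$. On this event the output has the same law under $P_+$ and $P_-$. Since $F_+'-F_-'=2\epsilon$ everywhere, every point has $|F_+'|\ge\epsilon$ or $|F_-'|\ge\epsilon$. The two failure probabilities therefore sum to at least $3/4$, and one of them is at least $3/8$. ∎

### A.6 Proof of Lemma 20

If $n_0<\sqrt D$ or $n_1=0$, the right side of (2) is at least $G$ for a large enough $C$, and any point will do. Otherwise $n_0$ and $n_1$ are both at least $n/(C\log(2/\delta))$.

By (1) and Markov's inequality, each candidate independently has gradient norm at most $2C\Lambda^6G(\sqrt D/n_0)^{1-1/\alpha}$ with probability at least $1/2$. So some candidate does, except with probability $2^{-r}\le\delta/2$.

Now condition on the candidates. By Lemma 17(a), each batch average has expected error at most $2Gn_1^{-(1-1/\alpha)}$. Its error therefore exceeds $8Gn_1^{-(1-1/\alpha)}$ with probability at most $1/4$.

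By Hoeffding's inequality, the median for a given candidate is within $8Gn_1^{-(1-1/\alpha)}$ of its true gradient norm, except with probability $e^{-r'/8}\le\delta/(2r)$. If this holds for all candidates, the gradient norm at $\hat w$ exceeds that of the best candidate by at most $16Gn_1^{-(1-1/\alpha)}$. A union bound gives (2). ∎
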